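\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\title{\textbf{Two Battles Suffice:\\ A Short Proof of the Salience Rule in Team Contests}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two managers divide fixed prizes among players who meet in independent pairwise battles. Kuang, Lu and Zhu showed that, for ratio-form technologies satisfying boundary and curvature conditions, the managers' allocation game has a unique equilibrium, with shares proportional to battle salience. Their proof rests on log-concavity of the team-winning probability. We give an elementary proof, under the same assumptions, that does not use log-concavity. It compares just two battles: those whose odds a deviation raises and lowers by the greatest proportion. The proof covers every win quota and gives uniqueness among mixed strategies. One further step recovers the log-concavity theorem as well.
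\end{abstract}

\section{Introduction}

A manager who needs a majority of battles cannot evaluate them one at a time. Improving her chances in one battle changes the probability that each of the others is decisive. An allocation that equalizes marginal returns might therefore still be beaten by a large reallocation, such as abandoning some battles to secure the rest.

Three battles show why this does not happen. Let $x_1,x_2,x_3$ be a team's odds of winning them, and let $F$ be its probability of winning at least two. Then
\[
 \frac{\partial F/\partial x_1}{\partial F/\partial x_2}
 =\frac{x_3+x_2}{x_3+x_1}\cdot\frac{1+x_2}{1+x_1}.
\]
Suppose a reallocation raises some odds and lowers others. Label the battles so that $x_1$ is multiplied by the largest factor and $x_2$ by the smallest. The factor for $x_3$ lies between the two, so the first fraction cannot rise. The second fraction falls. If the manager was indifferent at the margin before the change, she now wants to move resources back from battle~1 to battle~2. With more battles, the place of $x_3$ is taken by a ratio of two elementary symmetric polynomials in the remaining odds. This ratio is monotone and homogeneous of degree one, so its factor again lies between the extremes.

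We use this observation to prove the main theorem of \citet{KLZa}. Under their conditions on battle technologies (Assumption~\ref{ass} below) and their conventions at zero rewards, the game between the two managers has a unique equilibrium, in which both divide their budgets in proportion to
\[
 \text{salience}=\text{discriminatory power}\times\text{closeness}\times\text{pivotality}.
\]
That paper states the theorem for majority rule and pure strategies. Its December revision \citep{KLZb} extends it to every win quota and to mixed strategies. We prove the extended statement.

The difficult step is global optimality, and both versions obtain it from log-concavity of the team-winning probability. \citet{KLZa} write the Hessian in terms of conditional covariances, turn it into a polynomial matrix, compute all its coefficient matrices, and check case by case that they are positive semidefinite. The revision relies on strict log-concavity in the odds. (We have not examined its appendix, so our account of the calculation refers to the earlier text.) Our proof needs no concavity property of the team-winning probability and uses only its first derivatives. The algebra consists of one short induction and one three-term identity. We also need no preliminary results showing that equilibria are interior or that the two schedules are proportional. Strict log-concavity, which has independent interest, then follows from the same two-battle comparison (Proposition~\ref{prop:lc}).

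The underlying team contest is that of \citet{FLP}. The allocation game, the salience formula, the reading of the curvature condition as concavity of the odds, and the use of the constant-sum structure for uniqueness are all taken from \citet{KLZa,KLZb}. Related allocation problems with a majority objective are studied by \citet{Snyder}, \citet{Stromberg} and \citet{DM}. When battles are identical, \citet{KP} establish even splitting by an averaging argument. Our transfer plays the corresponding role for heterogeneous battles.

The tools are classical. Selecting a coordinate with an extreme ratio is the familiar device for proving uniqueness of prices under gross substitutes \citep{ABH}. The monotonicity in Lemma~\ref{lem:ratio} is a weak form of Newton's inequalities \citep[Section~2.22]{HLP}, and we prove it by the recursion associated with the inequality of \citet{ML}; see also \citet{Sra}. Such ratios of polynomials in the odds are standard in conditional Bernoulli sampling \citep{CDL}. \citet{KS} combine two-coordinate conditioning with Newton's inequality in a different problem about majorities. What we add is the comparison in Lemma~\ref{lem:two} and its use to verify equilibrium.

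Section~\ref{sec:model} describes the game, and Section~\ref{sec:eq} states and proves the theorem. Section~\ref{sec:disc} discusses the assumptions and log-concavity, and Section~\ref{sec:end} concludes. The Appendix solves the effort stage and proves Proposition~\ref{prop:lc}.

\section{Model}\label{sec:model}

Teams $A$ and $B$ meet in $n\ge2$ battles, $t\in\mathcal N=\{1,\dots,n\}$. We write $i$ for either team and $j$ for its rival. Team~$i$ wins the contest if it wins at least $m_i$ battles, where the quotas are positive integers with $m_A+m_B=n+1$. Exactly one team therefore wins. Majority rule is the case $n=2N+1$ and $m_A=m_B=N+1$.

Manager~$i$ has a budget $W_i>0$ and maximizes her team's probability of winning. The managers simultaneously announce allocations
\[
 \bv_i\in\Delta_i=\Bigl\{\bv\in[0,\infty)^n:\ \textstyle\sum_t v_t=W_i\Bigr\}.
\]
All players then simultaneously choose efforts. Player $i(t)$, who represents team~$i$ in battle~$t$, pays $c_{it}e_{it}$ for effort $e_{it}\ge0$, where $c_{it}>0$, and receives $v_{it}$ if his team wins. Players are risk neutral. Given efforts, the battles are independent, and $i(t)$ wins with probability $\widetilde p_{it}(e_{At},e_{Bt})$, where $\widetilde p_{At}+\widetilde p_{Bt}=1$.

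\subsection{Contest Technology}

\begin{assumption}\label{ass}
Each battle $t$ has a twice continuously differentiable function $\ell_t:\mathbb R\to\mathbb R$ with the following properties.
\begin{enumerate}
\item \textbf{Homogeneity.} At positive efforts, $\log(\widetilde p_{At}/\widetilde p_{Bt})=\ell_t\bigl(\log(e_{At}/e_{Bt})\bigr)$.
\item \textbf{Boundary regularity.} $\ell_t(z)\to\pm\infty$ as $z\to\pm\infty$. A positive effort beats zero effort for sure, and two zero efforts give each player probability $1/2$.
\item \textbf{Curvature.} $0<\ell_t'\le1$ and $|\ell_t''|\le\ell_t'(1-\ell_t')$ everywhere.
\end{enumerate}
\end{assumption}

The Tullock technology $\ell_t(z)=r_tz$ with $0<r_t\le1$ is an example. Let $\omega_{it}(\xi)$ be the odds $\widetilde p_{it}/\widetilde p_{jt}$ when player $i(t)$ exerts $\xi$ times his opponent's positive effort. Thus $\omega_{it}(0)=0$, and for $\xi>0$ we have $\omega_{it}(\xi)=\exp(\pm\ell_t(z))$ with $z=\pm\log\xi$, taking upper signs for $A$ and lower signs for $B$. Differentiation gives
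\begin{equation}\label{eq:omega}
 \frac{\xi\,\omega_{it}'(\xi)}{\omega_{it}(\xi)}=\ell_t'(z)>0,
 \qquad
 \frac{\xi^2\omega_{it}''(\xi)}{\omega_{it}(\xi)}=\ell_t'(z)^2-\ell_t'(z)\pm\ell_t''(z)\le0 .
\end{equation}
Boundary regularity gives continuity at zero. Hence $\omega_{it}$ is \emph{strictly increasing and concave on $[0,\infty)$}.

\subsection{Preliminaries}

The \emph{pivotality} $\theta(t)$ is the probability that team~$i$ wins exactly $m_i-1$ of the battles other than~$t$. Since $(m_A-1)+(m_B-1)=n-1$, this event is the same for both teams. It scales both players' incentives in battle~$t$ equally, which leads to the following standard reduction, proved in Appendix~\ref{app:model}.

\begin{lemma}[Effort stage]\label{lem:effort}
Under Assumption~\ref{ass}, if all rewards are positive, the effort stage has exactly one pure-strategy equilibrium. In it, $e_{At}/e_{Bt}=c_{Bt}v_{At}/(c_{At}v_{Bt})$ for every $t$.
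\end{lemma}

\paragraph{The managers' problem.}
Accordingly, define battle-winning probabilities by $p_{At}+p_{Bt}=1$ and
\begin{equation}\label{eq:odds}
 \frac{p_{it}}{p_{jt}}=\omega_{it}\Bigl(\frac{c_{jt}v_{it}}{c_{it}v_{jt}}\Bigr)
 \qquad\text{whenever }v_{jt}>0 .
\end{equation}
This includes the convention that a battle funded by only one team goes to that team. If neither team funds it, set $p_{At}=1/2$. The \emph{completed allocation game} of Kuang, Lu and Zhu has strategy sets $\Delta_A,\Delta_B$ and payoffs
\[
 \Prob_i(\bv_A,\bv_B)=\sum_{T\subseteq\mathcal N,\ |T|\ge m_i}\ \prod_{t\in T}p_{it}\prod_{t\notin T}p_{jt}.
\]
These are bounded Borel functions that sum to one. A mixed strategy is a Borel probability measure on $\Delta_i$.

\section{Equilibrium Characterization}\label{sec:eq}

We first state the theorem. We then reduce it to a condition on independent trials, and finally prove that condition.

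\subsection{Main Result}

Let $k=W_B/W_A$ and $h_t(u)=\ell_t\bigl(u+\log(c_{Bt}/c_{At})\bigr)$. If $v_{Bt}=kv_{At}>0$ in every battle, then \eqref{eq:odds} gives the probabilities and pivotalities
\begin{equation}\label{eq:star}
 p_{At}^*=1-p_{Bt}^*=\frac1{1+e^{-h_t(-\log k)}},
 \qquad
 \theta^*(t)=\sum_{\substack{T\subseteq\mathcal N\setminus\{t\}\\|T|=m_A-1}}\
 \prod_{s\in T}p_{As}^*\prod_{s\notin T\cup\{t\}}p_{Bs}^* .
\end{equation}
They are positive and depend only on the primitives.

\begin{definition}[Salience]
The \textbf{salience} of battle $t$ is $S_t=h_t'(-\log k)\,p_{At}^*p_{Bt}^*\,\theta^*(t)>0$.
\end{definition}

\begin{theorem}[Kuang, Lu and Zhu]\label{thm:main}
Under Assumption~\ref{ass}, for any $n\ge2$, any quotas with $m_A+m_B=n+1$ and any budgets $W_A,W_B>0$, the completed allocation game has exactly one Nash equilibrium in pure or mixed strategies. It is the pure profile
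\[
 v_{it}^*=W_i\,\frac{S_t}{\sum_\tau S_\tau},\qquad i\in\{A,B\},\ t\in\mathcal N .
\]
In particular, $v_{Bt}^*=kv_{At}^*$ for all $t$, and \eqref{eq:star} gives the equilibrium probabilities and pivotalities.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\sigma_q$ be the elementary symmetric polynomial of degree $q$, with $\sigma_0=1$, and with $\sigma_q=0$ if $q$ is negative or exceeds the number of variables. A subscript $-t$ or $-ts$ deletes the indicated coordinates. Inequalities between vectors are coordinatewise.

Fix a quota $m\in\{1,\dots,n\}$. A team with odds $\bx\in[0,\infty)^n$ wins at least $m$ battles with probability
\[
 F(\bx)=\frac{\sum_{q\ge m}\sigma_q(\bx)}{Z(\bx)},\qquad Z(\bx)=\prod_t(1+x_t).
\]
This function is smooth on a neighborhood of $[0,\infty)^n$. Battle $t$ is pivotal with probability $\theta(t)=\sigma_{m-1}(\bx_{-t})/Z(\bx_{-t})$, and conditioning on the other battles gives
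\begin{equation}\label{eq:cond}
 F(\bx)=\frac{\sum_{q\ge m}\sigma_q(\bx_{-t})}{Z(\bx_{-t})}+\theta(t)\,\frac{x_t}{1+x_t}.
\end{equation}
Therefore
\begin{equation}\label{eq:grad}
 \partial_tF(\bx)=\frac{\theta(t)}{(1+x_t)^2}=\frac{\sigma_{m-1}(\bx_{-t})}{(1+x_t)\,Z(\bx)}.
\end{equation}
If $F(\bx)>0$, then at least $m$ coordinates of $\bx$ are positive, so $\partial_tF(\bx)>0$ for every $t$.

We use the following property, which is proved in Section~\ref{sec:tangent}. It is a strict form of pseudoconcavity \citep{Mangasarian}.

\paragraph{Tangent condition.}
If $\ba\in(0,\infty)^n$, $\bx\in[0,\infty)^n$ and $\bx\ne\ba$, then
\[
 \nabla F(\ba)\cdot(\bx-\ba)\le0\quad\Longrightarrow\quad F(\bx)<F(\ba).
\]

\paragraph{Existence.}
Fix a team $i$, take $m=m_i$, and let the rival play $\bv_j^*$, which funds every battle. By \eqref{eq:odds}, team $i$'s odds in battle $t$ are a strictly increasing concave function $O_t$ of its own reward $v_{it}\in[0,\infty)$. Put $a_t=O_t(v_{it}^*)=p_{it}^*/p_{jt}^*$. For either team, \eqref{eq:omega} gives $O_t'(v_{it}^*)=a_th_t'(-\log k)/v_{it}^*$. Since $a_t/(1+a_t)^2=p_{At}^*p_{Bt}^*$, equation \eqref{eq:grad} yields
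\[
 \partial_tF(\ba)\,O_t'(v_{it}^*)=\frac{S_t}{v_{it}^*}=\frac{\sum_\tau S_\tau}{W_i}\qquad\text{for every }t.
\]
Take any $\bv_i\in\Delta_i$ other than $\bv_i^*$, with zero rewards allowed, and put $x_t=O_t(v_{it})$. Then $\bx\ne\ba$. Concavity gives $x_t-a_t\le O_t'(v_{it}^*)(v_{it}-v_{it}^*)$, so
\[
 \nabla F(\ba)\cdot(\bx-\ba)\le\frac{\sum_\tau S_\tau}{W_i}\sum_t(v_{it}-v_{it}^*)=0 .
\]
By the tangent condition, $F(\bx)<F(\ba)$. Thus $\bv_i^*$ is the unique best response to $\bv_j^*$, and $(\bv_A^*,\bv_B^*)$ is an equilibrium.

\paragraph{Uniqueness.}
Write $P$ for the expected value of $\Prob_A$, which $A$ maximizes and $B$ minimizes. If $(\mu_A,\mu_B)$ is any equilibrium, pure or mixed, then
\[
 P(\bv_A^*,\bv_B^*)\le P(\bv_A^*,\mu_B)\le P(\mu_A,\mu_B)\le P(\mu_A,\bv_B^*)\le P(\bv_A^*,\bv_B^*).
\]
The outer inequalities hold because $(\bv_A^*,\bv_B^*)$ is an equilibrium, and the inner ones because $(\mu_A,\mu_B)$ is. All four are therefore equalities. Every allocation other than $\bv_i^*$ does strictly worse against $\bv_j^*$, so $\mu_i$ assigns probability one to $\bv_i^*$. \qed

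\subsection{Proof of the Tangent Condition}\label{sec:tangent}

\begin{theorem}\label{thm:tangent}
The tangent condition holds for every $n\ge2$ and every $m\in\{1,\dots,n\}$.
\end{theorem}

The first lemma lets any number of battles play the part of $x_3$ in the Introduction. The second compares the two extreme battles.

\begin{lemma}[Monotone ratios]\label{lem:ratio}
(i) For $1\le q\le d$, the ratio $\rho_q=\sigma_q/\sigma_{q-1}$ is nondecreasing in each coordinate on $(0,\infty)^d$.

(ii) If $\bz\in(0,\infty)^d$, $0\le\beta\le\alpha$ and $\beta\bz\le\by\le\alpha\bz$, then for every integer $q$,
\[
 \beta\,\sigma_{q-1}(\by)\sigma_q(\bz)\le\sigma_q(\by)\sigma_{q-1}(\bz)\le\alpha\,\sigma_{q-1}(\by)\sigma_q(\bz).
\]
\end{lemma}

\begin{proof}
(i) The function $\rho_1$ is the sum of the coordinates. For $q\ge2$, divide the identity $q\,\sigma_q(\by)=\sum_\tau y_\tau\sigma_{q-1}(\by_{-\tau})$ term by term by $\sigma_{q-1}(\by)=\sigma_{q-1}(\by_{-\tau})+y_\tau\sigma_{q-2}(\by_{-\tau})$. This gives
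\[
 q\,\rho_q(\by)=\sum_\tau\Bigl(\frac1{y_\tau}+\frac1{\rho_{q-1}(\by_{-\tau})}\Bigr)^{-1},
\]
and the claim follows by induction on $q$.

(ii) All three terms vanish unless $1\le q\le d$. In that range, if $\beta>0$, part (i) and homogeneity of degree one give $\beta\rho_q(\bz)\le\rho_q(\by)\le\alpha\rho_q(\bz)$, which is the claim. If $\beta=0$, apply this to $\by+\varepsilon\bz$, with bounds $\varepsilon$ and $\alpha+\varepsilon$, and let $\varepsilon\downarrow0$ after clearing denominators.
\end{proof}

\begin{lemma}[Two-battle comparison]\label{lem:two}
Let $\ba\in(0,\infty)^n$ and $\bx\in[0,\infty)^n$, with $F(\bx)>0$. Suppose that neither $\bx\ge\ba$ nor $\bx\le\ba$. If $t$ maximizes and $s$ minimizes $x_\tau/a_\tau$ over $\tau$, then $x_t>0$ and
\[
 \frac{\partial_tF(\bx)}{\partial_tF(\ba)}<\frac{\partial_sF(\bx)}{\partial_sF(\ba)} .
\]
\end{lemma}

\begin{proof}
Write $x_t=\alpha a_t$ and $x_s=\beta a_s$, so that $0\le\beta<1<\alpha$ and $\beta\ba\le\bx\le\alpha\ba$. Put $U=\sigma_{m-1}(\bx_{-ts})$ and $V=\sigma_{m-2}(\bx_{-ts})$, and let $\bar U,\bar V$ be the same quantities at $\ba$. Expanding,
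\begin{multline*}
 (U+x_tV)(\bar U+a_s\bar V)-(U+x_sV)(\bar U+a_t\bar V)\\
 =a_t(\alpha V\bar U-U\bar V)+a_s(U\bar V-\beta V\bar U)+(\alpha-\beta)a_ta_sV\bar V .
\end{multline*}
Lemma~\ref{lem:ratio}(ii) says that $\beta V\bar U\le U\bar V\le\alpha V\bar U$, so each term on the right is nonnegative. Hence
\[
 \frac{\sigma_{m-1}(\bx_{-t})}{\sigma_{m-1}(\ba_{-t})}
 =\frac{U+x_sV}{\bar U+a_s\bar V}
 \le\frac{U+x_tV}{\bar U+a_t\bar V}
 =\frac{\sigma_{m-1}(\bx_{-s})}{\sigma_{m-1}(\ba_{-s})},
\]
where all numerators and denominators are positive because $F(\bx)>0$ and $F(\ba)>0$. Also,
\[
 \frac{1+a_t}{1+x_t}<1<\frac{1+a_s}{1+x_s}.
\]
Multiply the last two displays together, multiply by $Z(\ba)/Z(\bx)$, and apply \eqref{eq:grad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
The vector $\bw=\nabla F(\ba)$ has positive coordinates, so the set $K=\{\bx\ge0:\bw\cdot\bx\le\bw\cdot\ba\}$ is compact. Let $\bx$ be any maximizer of $F$ on $K$. It suffices to show that $\bx=\ba$.

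Since $F(\bx)\ge F(\ba)>0$, all partial derivatives at $\bx$ are positive, and so $\bw\cdot\bx=\bw\cdot\ba$. If $\bx\ne\ba$, it follows that neither $\bx\ge\ba$ nor $\bx\le\ba$. Take $t$ and $s$ from Lemma~\ref{lem:two}, lower $x_t$ by $\varepsilon/w_t$, and raise $x_s$ by $\varepsilon/w_s$. For small $\varepsilon>0$ the new point lies in $K$. The derivative of $F$ with respect to $\varepsilon$ at zero is
\[
 \frac{\partial_sF(\bx)}{w_s}-\frac{\partial_tF(\bx)}{w_t}>0,
\]
which contradicts maximality.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Discussion}\label{sec:disc}

\subsection{The Roles of Assumption~\ref{ass}}

Homogeneity gives both teams' odds the same elasticity with respect to their own rewards, so one vector of shares equalizes marginal returns for both managers. Curvature makes the odds concave, which places every attainable odds vector in the linear budget set $K$. Boundary regularity makes a zero reward correspond continuously to zero odds. Since $K$ contains vectors with zero coordinates, abandoning a battle needs no separate treatment. Theorem~\ref{thm:tangent} itself involves no battle technology.

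\subsection{Log-concavity}

Although Theorem~\ref{thm:main} does not require it, the two lemmas also give the log-concavity results of \citet{KLZa,KLZb}.

\begin{proposition}\label{prop:lc}
For $n\ge2$ and $1\le m\le n$, the function $\log F$ is strictly concave on $(0,\infty)^n$. Consequently, under Assumption~\ref{ass}, if the rival funds every battle, then $\log\Prob_i$ is strictly concave on the allocations in $\Delta_i$ that fund every battle.
\end{proposition}

The proof, in Appendix~\ref{app:disc}, replaces the budget constraint in Theorem~\ref{thm:tangent} by a linear cost. The only new case is a deviation that moves all the odds in the same direction, and Lemma~\ref{lem:ratio}(i) rules it out.

\section{Concluding Remarks}\label{sec:end}

The salience allocation is optimal because every other point on the linearized budget line with a positive chance of winning can be improved by a transfer between two battles. The argument depends on victory being determined by a count, since this is what lets the remaining battles enter through the two numbers $U$ and $V$. Some such restriction is necessary: \citet{KLZb} give a weighted-majority example with no pure equilibrium. Like the original theorem, the result concerns the completed allocation game. It does not assert that the effort stage has an equilibrium after a manager leaves a battle unfunded.

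\appendix
\section*{Appendix}

\section{Proof for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:effort}]
In a pure equilibrium, nobody exerts positive effort against zero effort, since halving it would save cost and change no probability. Every battle probability therefore lies in $(0,1)$, and every $\theta(t)$ is positive. Up to a term that does not depend on the efforts in battle $t$, player $i(t)$ earns
\[
 \theta(t)\,v_{it}\,\widetilde p_{it}-c_{it}e_{it}.
\]
Two zero efforts are thus impossible as well, because an arbitrarily small effort would raise $\widetilde p_{it}$ from $1/2$ to $1$. So all efforts are positive.

Against a positive effort, $\widetilde p_{it}=\omega_{it}/(1+\omega_{it})$ is concave in own effort on $[0,\infty)$, being an increasing concave function of a concave function. The pure equilibria are therefore exactly the positive solutions of the first-order conditions
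\[
 c_{it}e_{it}=\theta(t)\,v_{it}\,\widetilde p_{At}\widetilde p_{Bt}\,\ell_t'\bigl(\log(e_{At}/e_{Bt})\bigr),
 \qquad i\in\{A,B\},\ t\in\mathcal N .
\]
Dividing the two conditions for battle $t$ gives the stated ratio. The right-hand sides depend on efforts only through these ratios. Substituting them yields exactly one effort profile, which is positive and has the required ratios.
\end{proof}

With $\theta(t)$ replaced by $1$, the same calculation solves a single battle with positive stakes $v_{At},v_{Bt}$. Hence \eqref{eq:odds} agrees with the single-battle reduced form by which \citet{KLZa} define the managers' payoffs.

\section{Proof for Section~\ref{sec:disc}}\label{app:disc}

\begin{proof}[Proof of Proposition~\ref{prop:lc}]
Write $g_t=\partial_t\log F$ on the set where $F>0$. By \eqref{eq:cond} and \eqref{eq:grad},
\[
 \frac1{g_t(\bx)}=x_t(1+x_t)+(1+x_t)^2\sum_{q=m}^{n-1}\frac{\sigma_q(\bx_{-t})}{\sigma_{m-1}(\bx_{-t})}.
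\]
At positive arguments, each quotient in the sum equals $\rho_m\cdots\rho_q$. It is therefore nondecreasing by Lemma~\ref{lem:ratio}(i), and by continuity this remains true wherever its denominator is positive. So $g_t$ is nonincreasing in every coordinate and strictly decreasing in $x_t$.

Fix $\ba\in(0,\infty)^n$ and put $w_t=g_t(\ba)>0$. The continuous function $F(\bx)e^{-\bw\cdot\bx}$ on $[0,\infty)^n$ is positive at $\ba$ and vanishes at infinity, so it has a maximizer. Any maximizer $\bx$ satisfies $F(\bx)>0$ and
\begin{equation}\label{eq:kkt}
 g_t(\bx)\le w_t\ \text{ for all }t,\qquad\text{with equality if }x_t>0 .
\end{equation}
Suppose $\bx\ne\ba$. If $\bx\ge\ba$, a coordinate with $x_t>a_t$ has $g_t(\bx)<w_t$. If $\bx\le\ba$, a coordinate with $x_t<a_t$ has $g_t(\bx)>w_t$. Otherwise, Lemma~\ref{lem:two} gives $t$ and $s$ with $x_t>0$ and $g_t(\bx)/w_t<g_s(\bx)/w_s$. Each case contradicts \eqref{eq:kkt}. Thus $\ba$ is the only maximizer, and
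\[
 \log F(\bx)<\log F(\ba)+\nabla\log F(\ba)\cdot(\bx-\ba)
\]
for all distinct $\ba,\bx\in(0,\infty)^n$. This is strict concavity. The second claim follows because $\log F$ is also increasing, while each battle's odds \eqref{eq:odds} are strictly increasing and concave in the team's own reward.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arrow, Block and Hurwicz(1959)]{ABH}
Arrow, K.~J., H.~D. Block, and L. Hurwicz. 1959. ``On the Stability of the Competitive Equilibrium, II.'' \emph{Econometrica} 27: 82--109.

\bibitem[Chen, Dempster and Liu(1994)]{CDL}
Chen, X.-H., A.~P. Dempster, and J.~S. Liu. 1994. ``Weighted Finite Population Sampling to Maximize Entropy.'' \emph{Biometrika} 81: 457--469.

\bibitem[Duffy and Matros(2015)]{DM}
Duffy, J., and A. Matros. 2015. ``Stochastic Asymmetric Blotto Games: Some New Results.'' \emph{Economics Letters} 134: 4--8.

\bibitem[Fu, Lu and Pan(2015)]{FLP}
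Fu, Q., J. Lu, and Y. Pan. 2015. ``Team Contests with Multiple Pairwise Battles.'' \emph{American Economic Review} 105: 2120--2140.

\bibitem[Hardy, Littlewood and P\'olya(1952)]{HLP}
Hardy, G.~H., J.~E. Littlewood, and G. P\'olya. 1952. \emph{Inequalities}. 2nd ed. Cambridge University Press.

\bibitem[Kim and Shin(2026)]{KS}
Kim, S., and H. Shin. 2026. ``Kelly's Conjectures on Condorcet Winner Probabilities for Odd Electorates.'' arXiv:2610.29904.

\bibitem[Klumpp and Polborn(2006)]{KP}
Klumpp, T., and M.~K. Polborn. 2006. ``Primaries and the New Hampshire Effect.'' \emph{Journal of Public Economics} 90: 1073--1114.

\bibitem[Kuang, Lu and Zhu(2026a)]{KLZa}
Kuang, Z., J. Lu, and Y. Zhu. 2026a. ``Dividing the Spoils: Strategic Prize Allocation in Team Contests.'' arXiv:2605.25349, version dated July 2026.

\bibitem[Kuang, Lu and Zhu(2026b)]{KLZb}
Kuang, Z., J. Lu, and Y. Zhu. 2026b. ``Strategic Prize Allocation in Team Contests with Pairwise Battles: Equilibrium and Optimal Design.'' arXiv:2605.25349, version dated December 2026.

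\bibitem[Mangasarian(1965)]{Mangasarian}
Mangasarian, O.~L. 1965. ``Pseudo-Convex Functions.'' \emph{SIAM Journal on Control} 3: 281--290.

\bibitem[Marcus and Lopes(1957)]{ML}
Marcus, M., and L. Lopes. 1957. ``Inequalities for Symmetric Functions and Hermitian Matrices.'' \emph{Canadian Journal of Mathematics} 9: 305--312.

\bibitem[Snyder(1989)]{Snyder}
Snyder, J.~M. 1989. ``Election Goals and the Allocation of Campaign Resources.'' \emph{Econometrica} 57: 637--660.

\bibitem[Sra(2018)]{Sra}
Sra, S. 2018. ``New Concavity and Convexity Results for Symmetric Polynomials and Their Ratios.'' arXiv:1803.10141.

\bibitem[Str\"omberg(2008)]{Stromberg}
Str\"omberg, D. 2008. ``How the Electoral College Influences Campaigns and Policy: The Probability of Being Florida.'' \emph{American Economic Review} 98: 769--807.

\end{thebibliography}
\end{document}
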